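\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pI}{\mathcal{P}_1}
\newcommand{\pII}{\mathcal{P}_2}
\newcommand{\EL}{\mathit{EL}}
\newcommand{\AvE}{\mathit{AE}}
\newcommand{\Cr}{\mathit{Cr}}
\newcommand{\sinit}{s_{\mathsf{init}}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\PTIME}{\ensuremath{\mathsf{P}}}
\newcommand{\NPcoNP}{\ensuremath{\mathsf{NP}\cap\mathsf{coNP}}}
\newcommand{\EXPTIME}{\ensuremath{\mathsf{EXPTIME}}}
\newcommand{\EXPSPACE}{\ensuremath{\mathsf{EXPSPACE}}}

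\title{Average-energy games with monotone costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an average-energy game, two players build a path in a weighted graph, and the first one tries to keep the long-run average of the accumulated weight below a threshold. Bouyer, Markey, Randour, Larsen and Laursen proved that these games are memoryless determined and belong to \NPcoNP. Their proof uses the linearity of the payoff, and so does the route to a polynomial-time algorithm through discounted games.

We remove linearity and average a \emph{cost} $f\colon\Z\to\Z$ of the energy. We prove that the winner always has a memoryless winning strategy if and only if $f$ is monotone. If $f$ is monotone and computable in polynomial time, a game with $n$ states and weights bounded by $W$ reduces to at most $\log_2(nW)+7$ energy games on graphs of linear size. By the recent algorithms for mean-payoff games, it is therefore solved in polynomial time. This answers the open questions on the complexity and memory requirements of average debit-sum games. Finally, for polynomial-time computable costs that are monotone near $-\infty$ and near $+\infty$, we prove a dichotomy: the problem is in \PTIME{} if all values of $f$ lie between its two limits, and \EXPSPACE-hard otherwise.
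\end{abstract}

\section{Introduction}

\paragraph{Quantitative games.}
A controller that manages a resource against an uncontrollable environment can be modeled as a strategy in a two-player game on a finite graph. Each edge carries an integer weight, and the sum of the weights seen so far is the \emph{energy level}. Mean-payoff games~\cite{EM79,ZP96} measure the rate at which this level grows, while energy games~\cite{BFLMS08,BCDGR11} require that it never falls below a bound. Neither kind of game needs memory. Both were long known to be in \NPcoNP, and polynomial-time algorithms were found in 2026 (see~\cite{Com26}).

\paragraph{Average-energy games.}
The \emph{average-energy} ($\AvE$) of a play is the long-run average of its energy levels. The main theorem of Bouyer et al.~\cite{BMRLL15} states that $\AvE$ games are memoryless determined, belong to \NPcoNP, and are at least as hard as mean-payoff games.

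This payoff charges the same price for every unit of energy. We study the payoff $\AvE_f$, in which a step spent at level $x$ costs $f(x)$. The identity gives $\AvE$. The function $f(x)=\max(0,-x)$ gives the \emph{average debit-sum level} of Chatterjee and Prabhu~\cite{CP13}, who solve the corresponding games in pseudo-polynomial time. Bouyer et al.\ point out that the complexity and the memory requirements of those games are open~\cite[Sect.~1]{BMRLL15}. We know of no later work that settles them.

\paragraph{Motivating example.}
Following~\cite{CP13}, read the energy as the balance of a bank that must borrow whenever this balance is negative. A surplus on one day does not refund the interest paid on another, so the average balance says little about the average expense. The relevant quantity is the average of a function of the balance. This function may have several rates and jump at fixed fees, but it is monotone, since a larger debt is never cheaper. Monotonicity is the only structural assumption that our main theorem needs.

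\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Game objective & \textbf{2-player} & \textbf{memory}\\
\midrule
$\AvE$ & in \NPcoNP~\cite{BMRLL15}; in \PTIME{} via~\cite{BEGM17,Com26} & memoryless~\cite{BMRLL15}\\
average debit-sum & pseudo-polynomial time~\cite{CP13} & left open in~\cite{BMRLL15}\\
$\AvE_{LU}$ & \EXPTIME-complete~\cite{BMRLL15} & pseudo-polynomial~\cite{BMRLL15}\\
$\AvE_{L}$ & \EXPSPACE-hard~\cite{BHMRZ17} & required~\cite{BMRLL15}\\
\midrule
$\AvE_f$, $f$ monotone & in \PTIME, with $O(\log nW)$ energy games & memoryless\\
average debit-sum & in \PTIME & memoryless\\
$\AvE_{U}$ & in \PTIME & memoryless\\
$\AvE_f$, $f$ between its limits & in \PTIME & energy modulo a constant\\
$\AvE_f$, $f$ not between its limits & \EXPSPACE-hard & required\\
\bottomrule
\end{tabular}
\caption{Earlier results (top) and ours (bottom). Subscripts $L$ and $U$ denote a lower and an upper bound on the energy. The function $f\colon\Z\to\Z$ is fixed and computable in polynomial time. In the last two rows it is monotone near $-\infty$ and near $+\infty$.}
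\label{tab:results}
\end{table}

\paragraph{Contributions.}
Table~\ref{tab:results} compares our results with earlier ones. Cost functions map integers to integers, and in all complexity statements they are computable in polynomial time.

A) For every monotone $f$, the winner of an $\AvE_f$ game has a memoryless winning strategy. The winner and this strategy are found by solving at most $\log_2(nW)+7$ energy games with at most $2n+1$ states each, hence in polynomial time (Thm.~\ref{thm:main}). The value and optimal strategies from a given state are also computed in polynomial time (Thm.~\ref{thm:values}). This covers average debit-sum games. The algorithm searches, for all states at once, for the highest energy level from which the first player wins. In each round it freezes the cost of every state at the midpoint of its current interval, and one energy game then halves all the intervals.

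B) The same method solves $\AvE$ games under an upper bound on the energy, in polynomial time and with memoryless strategies (Thm.~\ref{thm:upper}). In contrast, the problem is intractable under a lower bound or under both bounds.

C) Monotonicity is exactly the right hypothesis for memoryless determinacy: every non-monotone $f$ requires memory in some game (Thm.~\ref{thm:memory}).

D) We classify the functions that are monotone near $-\infty$ and near $+\infty$. The problem is in \PTIME{} when $f$ stays between its two limits, and \EXPSPACE-hard in every other case (Thm.~\ref{thm:dichotomy}). For instance, averaging $x^3-9x$ is tractable, whereas averaging $x^2$ or $|x|$ is not.

\paragraph{Related work.}
The linear payoff goes back to Thuijsman and Vrieze~\cite{TV87}. Boros et al.~\cite{BEGM17} show that its optimal strategies can be obtained from a discounted game whose discount factor has polynomially many bits. Its combinations with energy bounds are studied in~\cite{BMRLL15,LLZ16,BHMRZ17}.

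In 2026, OpenAI solved mean-payoff games in quasi-polynomial time~\cite{OAI26} and also in strongly polynomial time. Comin~\cite{Com26} reports the latter result and proves it with explicit bounds. He also describes Fearnley's polynomial-time algorithm for approximate fixed points of $\ell_\infty$-contractions, which applies to discounted games. Together with~\cite{BEGM17}, this already puts linear $\AvE$ games in \PTIME, and we do not claim that consequence as new. For the linear payoff, what we add is the reduction to logarithmically many energy games and the treatment of an upper bound. The discounting argument does not carry over to nonlinear costs (Sect.~\ref{sec:relation}). We use the results of 2026 only as a black box for solving energy games. Without them, all our reductions and all our results on memory and hardness stand, and the decision problems that we place in \PTIME{} are in \NPcoNP.

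Several ingredients of our proofs are classical. Our certificates combine the potentials and progress measures of~\cite{GKK88,BCDGR11} with a second condition on tight edges, as do the nested optimality equations of Markov decision processes~\cite{Put94}. Obtaining a memoryless strategy by playing as if from the worst winning history is a known idea, see for instance~\cite{CO24}. Gaining one bit of precision per round is the principle of scaling~\cite{Gab85}, which has been applied to energy games in~\cite{CHKN14}. Merging two weights with a large multiplier is standard for lexicographic objectives~\cite{BCHJ09}. Our lower bound is derived from Hunter's theorem~\cite{Hun15}, as is the one in~\cite{BHMRZ17}.

\section{Preliminaries}

\paragraph{Graph games.}
A \emph{game} $G=(S_1,S_2,E,w)$ consists of a finite set of states $S=S_1\uplus S_2$, edges $E\subseteq S\times S$ such that every state has a successor, and weights $w\colon E\to\Z$ written in binary. Player $\mathcal P_i$ chooses the successor at the states of $S_i$. We put $n=|S|$ and $m=|E|$, and let $W$ be the maximum of $1$ and the largest absolute weight. A \emph{play} is an infinite path $\pi=s_0s_1\ldots$, and $\pi(k)$ is its prefix $s_0\ldots s_k$. We often use the fact that a finite path decomposes into simple cycles and one simple path.

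\paragraph{Payoffs of plays.}
The \emph{energy level} after $k$ steps is $\EL(\pi(k))=\sum_{i<k}w(s_i,s_{i+1})$, and the mean-payoff of $\pi$ is $\limsup_k \EL(\pi(k))/k$. For a \emph{cost function} $f\colon\Z\to\Z$, we set
\[
\AvE_f(\pi)=\limsup_{k\to\infty}\frac1k\sum_{i=1}^{k}f\bigl(\EL(\pi(i))\bigr).
\]
We call $f$ \emph{monotone} if it is nondecreasing or nonincreasing, and \emph{efficient} if $f(x)$ is computable in time polynomial in the bit length of $x$. The function $f$ is fixed. Our algorithm for monotone costs uses it only through evaluations and through the two constants $\inf f$ and $\sup f$.

\paragraph{Strategies.}
A \emph{strategy} of $\mathcal P_i$ assigns a successor to every prefix ending in $S_i$. It is \emph{memoryless} if it depends only on the last state. We write $\sigma$ for strategies of $\pI$ and $\tau$ for those of $\pII$. For a memoryless $\sigma$, an edge $(s,s')$ is a \emph{$\sigma$-edge} if $s\in S_2$ or $s'=\sigma(s)$. We define $\tau$-edges symmetrically.

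\paragraph{Objectives and game values.}
Fix an initial state $\sinit$ and a threshold $t\in\Q$. A strategy of $\pI$ is \emph{winning} if all plays from $\sinit$ consistent with it satisfy $\AvE_f(\pi)\le t$. A strategy of $\pII$ is winning if they all satisfy $\AvE_f(\pi)>t$. The \emph{value} $v$ of $\sinit$ is the infimum of the thresholds for which $\pI$ has a winning strategy. A strategy is \emph{optimal} from $\sinit$ if it ensures a payoff at most $v$ (for $\pI$) or at least $v$ (for $\pII$). Mean-payoff values are defined in the same way, with $\pI$ as the minimizer.

\paragraph{Known results.}
In an \emph{energy game}, the \emph{credit} $\Cr(s)\in\N\cup\{\infty\}$ is the least $r\in\N$, if any, such that $\pI$ can ensure $r+\EL(\pi(k))\ge0$ for all $k$ from $s$. \emph{Solving} an energy game means computing all its credits. We use the following results.
\begin{itemize}
\item[(F1)] Mean-payoff games have memoryless optimal strategies, and their values are fractions with denominator at most $n$. The value of a state of $S_1$ (resp.\ $S_2$) is the least (resp.\ greatest) value of a successor~\cite{EM79,ZP96}.
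\item[(F2)] $\Cr(s)$ is finite if and only if $\pI$ can ensure a nonnegative mean-payoff from $s$, and it is then at most $nW$. For $s\in S_1$,
\[
\Cr(s)=\max\Bigl(0,\ \min_{(s,s')\in E}\bigl(\Cr(s')-w(s,s')\bigr)\Bigr),
\]
and the same holds for $s\in S_2$ with $\max$ in place of $\min$~\cite{BFLMS08,BCDGR11}.
\item[(F3)] The values of a mean-payoff game with binary weights can be computed in deterministic polynomial time (due to OpenAI; see~\cite[Thm.~1]{Com26}).
\end{itemize}
Deciding whether $\Cr(s)\le r$ reduces in polynomial time to a mean-payoff game~\cite{BFLMS08}. By (F3) and binary search, energy games can thus be solved in polynomial time.

\section{Average-Energy with Monotone Costs}
\label{sec:monotone}

We now solve the following problem when $f$ is monotone.

\begin{problem}[$\AvE_f$]
The input is a game $G$, a state $\sinit$ and a threshold $t\in\Q$. Does $\pI$ have a strategy ensuring $\AvE_f(\pi)\le t$ from $\sinit$?
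\end{problem}

Negating all weights and replacing $f(x)$ by $f(-x)$ preserves the payoff of every play. It is therefore enough to treat nondecreasing functions.

\subsection{Relation with classical objectives}
\label{sec:relation}

\paragraph{The role of linearity.}
A prefix adds the same amount to the average-energy of all its continuations, so it never changes their order. This fails for $f(x)=\max(0,x)$. Take a state of $\pI$ with a self-loop of weight $0$ and a second cycle with weights $1,-3,2$. If the state is entered with energy $0$, repeating the loop costs $0$ and repeating the cycle costs $1/3$. If it is entered with energy $2$, these costs become $2$ and $5/3$.

Hence, even with one player, there may be no memoryless strategy that is optimal from all initial states. Such strategies are the hypothesis of the theorem of Gimbert and Zielonka~\cite{GZ05} used in~\cite{BMRLL15}. They are also what the discounting argument of~\cite{BEGM17} produces. Neither method applies, and we work instead with a fixed threshold.

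\paragraph{Mean-payoff.}
As in the linear case, the difficulty lies in the states of mean-payoff value zero. Let $S^-$, $S^0$ and $S^+$ be the sets of states of negative, zero and positive mean-payoff value. The next lemma is standard.

\begin{lemma}\label{lem:mp}
By solving four energy games on the graph of $G$, one can compute $S^-$, $S^0$, $S^+$ and memoryless strategies $\sigma^*,\tau^*$ with the following properties.
\begin{enumerate}
\item A play consistent with $\sigma^*$ that starts in $S^-\cup S^0$ stays in this set, and its energy never exceeds $nW$. If it starts in $S^-$, it stays in $S^-$ and its energy tends to $-\infty$.
\item A play consistent with $\tau^*$ that starts in $S^+\cup S^0$ stays in this set, and its energy is never below $-nW$. If it starts in $S^+$, it stays in $S^+$ and its energy tends to $+\infty$.
\item An edge that leaves $S^0$ enters $S^+$ if its source is in $S_1$, and enters $S^-$ otherwise. The set $S^0$ induces a game $G^0$ in which all mean-payoff values are zero.
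\end{enumerate}
\end{lemma}

\begin{proof}
By (F1) and (F2), the states of finite credit form the set $S^-\cup S^0$ for the weights $-w$, and the set $S^-$ for the weights $-nw-1$. Let $\sigma^*$ choose a minimizing successor in (F2), using the second energy game on $S^-$ and the first one elsewhere. No $\sigma^*$-edge leaves $S^-$ or $S^-\cup S^0$. Summing the inequalities given by (F2) shows that a cycle of $\sigma^*$-edges has negative $w$-weight if it lies in $S^-$, and nonpositive $w$-weight if it lies in $S^0$. Item~1 follows by cycle decomposition, and item~2 is symmetric. The first claim of item~3 follows from (F1). Consequently $\sigma^*$ and $\tau^*$ choose successors in $S^0$ at the states of $S^0$, and items~1 and~2 give the second claim.
\end{proof}

\subsection{Certificates}

It is convenient to move the threshold to zero and to let the costs depend on the state. Until Prop.~\ref{prop:zero} inclusive, we fix a nondecreasing function $g_s\colon\Z\to\Z$ for each state $s$. A play \emph{from $(s,c)$} is a play $\pi=s_0s_1\ldots$ with $s_0=s$, together with an initial level $c\in\Z$. Its levels and its average costs are
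\[
c_i=c+\EL(\pi(i)),\qquad A_k=\frac1k\sum_{i=1}^k g_{s_i}(c_i).
\]

Fix integers $L<R$. A certificate assigns to each state a level in $[L,R]$ from which one player claims to win. The level $L$ for $\pI$, and the level $R$ for $\pII$, mean that no claim is made.

\begin{definition}
A \emph{lower certificate} is a pair $(a,\sigma)$, where $a\colon S\to\{L,\dots,R-1\}$ and $\sigma$ is a memoryless strategy of $\pI$, that satisfies the two conditions below. A state $s$ is \emph{active} for it if $a(s)>L$.
\begin{itemize}
\item[(L1)] Every $\sigma$-edge $(s,s')$ with $s$ active satisfies $a(s)+w(s,s')\le a(s')$. Such an edge is \emph{tight} if equality holds.
\item[(L2)] Every simple cycle $C$ of tight edges satisfies $\sum_{s\in C}g_s(a(s))\le0$.
\end{itemize}
An \emph{upper certificate} is a pair $(b,\tau)$, where $b\colon S\to\{L+1,\dots,R\}$ and $\tau$ is a memoryless strategy of $\pII$, that satisfies the two conditions below. A state $s$ is \emph{active} for it if $b(s)<R$.
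\begin{itemize}
\item[(U1)] Every $\tau$-edge $(s,s')$ with $s$ active satisfies $b(s)+w(s,s')\ge b(s')$. Such an edge is \emph{tight} if equality holds.
\item[(U2)] Every simple cycle $C$ of tight edges satisfies $\sum_{s\in C}g_s(b(s))>0$.
\end{itemize}
\end{definition}

\begin{lemma}[\textbf{Soundness}]\label{lem:sound}
Let $\pi$ be a play from $(s_0,c)$.
\begin{enumerate}
\item Let $(a,\sigma)$ be a lower certificate, with $\pi$ consistent with $\sigma$ and $c\le a(s_0)$. Then $c_i\le a(s_i)$ whenever $s_0,\dots,s_{i-1}$ are active. If all states of $\pi$ are active, then $c_i\to-\infty$ or $\limsup_k A_k\le0$.
\item Let $(b,\tau)$ be an upper certificate, with $\pi$ consistent with $\tau$ and $c\ge b(s_0)$. Then $c_i\ge b(s_i)$ whenever $s_0,\dots,s_{i-1}$ are active. If all states of $\pi$ are active, then $c_i\to+\infty$ or $\liminf_k A_k\ge1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
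For item~1, consider the integer $a(s_i)-c_i$, which is initially nonnegative. By (L1), it does not decrease along an edge with an active source, and it increases if that edge is not tight. This gives the first claim. Suppose that all states of $\pi$ are active. If $\pi$ takes infinitely many edges that are not tight, then $c_i\to-\infty$. Otherwise some suffix of $\pi$ consists of tight edges. By cycle decomposition and (L2), the sums $\sum_{i=1}^k g_{s_i}(a(s_i))$ are then bounded from above. Since $g_{s_i}(c_i)\le g_{s_i}(a(s_i))$, we get $\limsup_k A_k\le0$.

Item~2 is proved in the same way with $c_i-b(s_i)$. In the last case, the first $k$ steps contain at least $k/n-O(1)$ simple cycles of tight edges. Each contributes at least $1$ to $\sum_{i=1}^k g_{s_i}(b(s_i))$ by (U2), and the remaining terms have a bounded sum.
\end{proof}

\subsection{Halving the gap}

The next lemma is the core of the paper. It brings two certificates closer to each other at all states simultaneously.

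\begin{lemma}[\textbf{Halving}]\label{lem:halving}
Let $(a,\sigma)$ and $(b,\tau)$ be a lower and an upper certificate such that $b=a+2\delta$ for an integer $\delta\ge1$. Then there are a lower certificate $(a',\sigma')$ and an upper certificate $(b',\tau')$ such that $b'=a'+\delta$. They are obtained by evaluating each $g_s$ once, solving one energy game with $2n+1$ states and $m+2n+1$ edges, and performing $O(m)$ arithmetic operations.
\end{lemma}

\begin{proof}
Let $x=a+\delta$ be the vector of midpoints. We freeze the costs at $x$ and merge them with the weights, by setting
\[
\gamma(s)=2n\,g_s(x(s))-1,\quad
\Gamma=\max_s|\gamma(s)|,\quad
M=2n\Gamma,\quad
\hat w(s,s')=M\,w(s,s')+\gamma(s).
\]
For a simple cycle $C$, write $\gamma(C)=\sum_{s\in C}\gamma(s)$. As $C$ has between $1$ and $n$ states,
\begin{equation}\label{eq:sign}
\gamma(C)<0\ \text{ if }\sum_{s\in C}g_s(x(s))\le0,
\qquad\text{and}\qquad
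\gamma(C)>0\ \text{ otherwise.}
\end{equation}
In particular $0<|\gamma(C)|\le n\Gamma<M$, so no simple cycle has $\hat w$-weight zero.

For $z\colon S\to\Z$, let $Tz(s)$ be the maximum of $z(s')-\hat w(s,s')$ over the successors $s'$ of $s$ if $s\in S_1$, and the minimum if $s\in S_2$. We first solve the system
\begin{equation}\label{eq:fix}
z(s)=\max\bigl(Ma(s),\ \min(Mx(s),\,Tz(s))\bigr)\qquad(s\in S),
\end{equation}
and then round $z/M$.

\smallskip\noindent\emph{Step 1: the energy game.}
Keep the states of $G$ with their owners. Add a state $\bar s$ for each $s\in S$ and a state $\mathsf{sink}$, all owned by $\pI$. The edges are:
\begin{itemize}
\item $(s,\bar s')$ with weight $Mx(s')-Mx(s)-\hat w(s,s')$, for each $(s,s')\in E$;
\item $(\bar s,s)$ with weight $0$ and $(\bar s,\mathsf{sink})$ with weight $-M\delta$, for each $s\in S$;
\item a self-loop of weight $0$ on $\mathsf{sink}$.
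\end{itemize}
By (F2), $\Cr(\bar s)=\min(M\delta,\Cr(s))$, which is finite. Put $z(s)=Mx(s)-\Cr(\bar s)$. Then (F2) at $s$ reads $\Cr(s)=\max(0,Mx(s)-Tz(s))$. Substituting this into the definition of $z(s)$ gives~\eqref{eq:fix}.

\smallskip\noindent\emph{Step 2: rounding.}
Let $\nxt(s)$ be a successor of $s$ that attains $Tz(s)$. Call $s$ \emph{free} if $Ma(s)<z(s)<Mx(s)$. By~\eqref{eq:fix}, a free state satisfies $z(s)=z(\nxt(s))-\hat w(s,\nxt(s))$, and at every other state $z$ is a multiple of $M$. The map $\nxt$ has no cycle of free states, since such a cycle would have $\hat w$-weight zero. So iterating $\nxt$ reaches a state that is not free within $n-1$ steps. As $\hat w(s,s')\equiv\gamma(s)\pmod M$, we can write
\[
z(s)=Ma'(s)+y(s),\qquad a'(s)\in\Z,\qquad |y(s)|\le(n-1)\Gamma<M/2 .
\]
Thus $a'(s)$ is the integer nearest to $z(s)/M$, and $a\le a'\le x$. Put $b'=a'+\delta$, so that $x\le b'\le b$. Since $L<x<R$, both $a'$ and $b'$ have the required ranges.

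Call $s$ \emph{raised} if $a'(s)>a(s)$. Call it \emph{lowered} if $b'(s)<b(s)$, that is, if $a'(s)<x(s)$. A state may be both. If $s$ is raised, then $z(s)>Ma(s)$, so $z(s)\le Tz(s)$ by~\eqref{eq:fix}. If $s$ is lowered, then $z(s)<Mx(s)$, so $z(s)\ge Tz(s)$. Finally, every edge satisfies
\begin{equation}\label{eq:split}
z(s)+\hat w(s,s')-z(s')=M\bigl(a'(s)+w(s,s')-a'(s')\bigr)+\bigl(y(s)+\gamma(s)-y(s')\bigr),
\end{equation}
and the last bracket has absolute value at most $(2n-1)\Gamma<M$.

\smallskip\noindent\emph{Step 3: the lower certificate.}
For $s\in S_1$, let $\sigma'(s)=\nxt(s)$ if $s$ is raised, and $\sigma'(s)=\sigma(s)$ otherwise. Take a $\sigma'$-edge $(s,s')$ with $a'(s)>L$.

If $s$ is raised, then $z(s)\le Tz(s)\le z(s')-\hat w(s,s')$. By~\eqref{eq:split}, $a'(s)+w(s,s')\le a'(s')$, and in case of equality $\gamma(s)\le y(s')-y(s)$.

If $s$ is not raised, then it is active for $(a,\sigma)$ and $(s,s')$ is a $\sigma$-edge. Hence
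\[
a'(s)+w(s,s')=a(s)+w(s,s')\le a(s')\le a'(s').
\]
If equality holds throughout, the edge is tight for $(a,\sigma)$ and $s'$ is not raised.

This proves (L1). It also shows that on a simple cycle $C$ of edges tight for $(a',\sigma')$, either no state is raised or all are. In the first case, (L2) is inherited from $(a,\sigma)$. In the second case, summing along $C$ gives $\gamma(C)\le0$. Then $a'\le x$ and~\eqref{eq:sign} yield
\[
\sum_{s\in C}g_s(a'(s))\le\sum_{s\in C}g_s(x(s))\le0 .
\]

\smallskip\noindent\emph{Step 4: the upper certificate.}
For $s\in S_2$, let $\tau'(s)=\nxt(s)$ if $s$ is lowered, and $\tau'(s)=\tau(s)$ otherwise. Since $b'-a'$ is constant, \eqref{eq:split} also holds with $b'$ in place of $a'$. Take a $\tau'$-edge $(s,s')$ with $b'(s)<R$.

If $s$ is lowered, then $z(s)\ge Tz(s)\ge z(s')-\hat w(s,s')$. So $b'(s)+w(s,s')\ge b'(s')$, and in case of equality $\gamma(s)\ge y(s')-y(s)$.

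If $s$ is not lowered, then $b'(s)+w(s,s')=b(s)+w(s,s')\ge b(s')\ge b'(s')$. If equality holds throughout, the edge is tight for $(b,\tau)$ and $s'$ is not lowered.

This proves (U1). A simple cycle $C$ of tight edges either has no lowered state and inherits (U2), or has only lowered states and satisfies $\gamma(C)\ge0$. In the latter case, $b'\ge x$ and~\eqref{eq:sign} yield $\sum_{s\in C}g_s(b'(s))\ge\sum_{s\in C}g_s(x(s))>0$.
\end{proof}

\begin{corollary}\label{cor:match}
If $R-L=2^h$, then a lower certificate $(a,\sigma)$ and an upper certificate $(b,\tau)$ with $b=a+1$ are obtained by solving $h$ energy games of the above size. Their weights have absolute value $O(n^2F(2^h+W))$, where $F=1+\max_s\max(|g_s(L)|,|g_s(R)|)$.
\end{corollary}

\begin{proof}
With arbitrary memoryless strategies, the constant maps $a=L$ and $b=R$ are certificates, because no state is active. Apply Lem.~\ref{lem:halving} $h$ times. In every round $M\le4n^2F$.
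\end{proof}

\paragraph{Illustration.}
Take one cycle on two states, with $w(s,s')=3$ and $w(s',s)=-3$. Let both costs be the identity, and let $R=-L=4$. The successive vectors $(a(s),a(s'))$ are $(-4,-4)$, $(-3,0)$, $(-3,0)$ and $(-2,1)$. Indeed, $-2$ is the highest integer level at $s$ for which the average level is nonpositive. After the first round, the interval $[a(s),b(s)]$ is $[-3,1]$. It has half the length of $[-4,4]$ but is neither of its two halves, unlike in an ordinary binary search.

\subsection{Two-player games}

\paragraph{Memoryless determinacy.}
We first show that the certificates make a claim at every state when $[L,R]$ is wide enough.

\begin{lemma}\label{lem:active}
Let $(a,\sigma)$ and $(b,\tau)$ be a lower and an upper certificate with $b=a+1$, and assume $R-L>nW+1$.
\begin{enumerate}
\item If $S^+=\emptyset$ and $g_s(L+1+nW)\le0$ for all $s$, then $a(s)>L$ for all $s$.
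\item If $S^-=\emptyset$ and $g_s(R-1-nW)>0$ for all $s$, then $b(s)<R$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, suppose $a(s)=L$, so that $b(s)=L+1$. Consider the play of $\sigma^*$ against $\tau$ from $(s,L+1)$. By Lem.~\ref{lem:mp}, its levels are at most $L+1+nW<R$, so all its costs are nonpositive. All its states are active for $(b,\tau)$, because Lem.~\ref{lem:sound} would give a level of at least $R$ at the first inactive one. But then Lem.~\ref{lem:sound} gives $c_i\to+\infty$ or $\liminf_k A_k>0$, and both are impossible.

For item~2, suppose $b(s)=R$, and play $\sigma$ against $\tau^*$ from $(s,R-1)$. The levels are at least $R-1-nW>L$ and all costs are at least $1$. This contradicts item~1 of Lem.~\ref{lem:sound} in the same way.
\end{proof}

\begin{proposition}\label{prop:zero}
Assume that all mean-payoff values of $G$ are zero, and let $B\ge1$ be an integer such that $g_s(-B)\le0<g_s(B)$ for all $s$. With at most $\log_2(B+nW)+2$ applications of Lem.~\ref{lem:halving}, one obtains a map $a\colon S\to\Z$ and memoryless strategies $\sigma,\tau$ such that, from every $(s,c)$:
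\begin{itemize}
\item if $c\le a(s)$, then $\sigma$ keeps the level bounded from above and ensures $\limsup_k A_k\le0$;
\item if $c>a(s)$, then $\tau$ keeps the level bounded from below and ensures $\liminf_k A_k>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $R$ be the least power of two greater than $B+nW$, and let $L=-R$. Then $R-L\le4(B+nW)$. Apply Cor.~\ref{cor:match}. Since $L+1+nW\le-B$ and $R-1-nW\ge B$, Lem.~\ref{lem:active} shows that all states are active for both certificates. The claims now follow from Lem.~\ref{lem:sound}, because the costs are eventually at most $0$ if $c_i\to-\infty$, and eventually at least $1$ if $c_i\to+\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f\colon\Z\to\Z$ be monotone.
\begin{enumerate}
\item For every game, initial state and threshold, one of the two players has a memoryless winning strategy in the $\AvE_f$ game.
\item If $f$ is efficient, the winner and such a strategy are computed in polynomial time with at most $\log_2(nW)+7$ calls to a solver for energy games. Each call has at most $2n+1$ states, at most $m+2n+1$ edges, and weights of polynomial bit length. In particular, the $\AvE_f$ problem is in \PTIME.
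\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $f$ is nondecreasing. Write $t=p/q$ with $q\ge1$, and put $g=qf-p$. A play is won by $\pI$ exactly when $\AvE_g(\pi)\le0$. Apply Lem.~\ref{lem:mp}.

If $g\le0$ everywhere, then $\sigma^*$ wins, and if $g\ge1$ everywhere, then $\tau^*$ wins. These two cases are recognized by comparing $t$ with $\sup f$ and $\inf f$. Otherwise $g(x)\le0$ for all small enough $x$, and $g(x)\ge1$ for all large enough $x$. So $\pI$ wins every play whose energy tends to $-\infty$, and $\pII$ wins every play whose energy tends to $+\infty$. Hence $\sigma^*$ wins from $S^-$ and $\tau^*$ wins from $S^+$.

Now let $\sinit\in S^0$. A memoryless winning strategy of $\pI$ in $G^0$ remains winning in $G$ when it is completed by $\sigma^*$ outside $S^0$. Indeed, only $\pII$ can then leave $S^0$, and he enters $S^-$ if he does. The symmetric statement holds for $\pII$ and $\tau^*$. It thus suffices to solve $G^0$. If $g(nW)\le0$, then $\sigma^*$ wins there. If $g(-nW)>0$, then $\tau^*$ wins. In the remaining case, apply Prop.~\ref{prop:zero} to $G^0$ with $g_s=g$ and $B=nW$. Then $\sigma$ wins if $a(\sinit)\ge0$, and $\tau$ wins otherwise.

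Lem.~\ref{lem:mp} uses four energy games, and Prop.~\ref{prop:zero} uses at most $\log_2(2nW)+2$. The function $f$ is evaluated only in $[-4nW,4nW]$, so all numbers have polynomial bit length by Cor.~\ref{cor:match}. Membership in \PTIME{} follows from (F3).
\end{proof}

The strategies of $\pII$ built in this proof keep even the lower limit of the averages above $t$. The theorem therefore also holds when $\AvE_f$ is defined with $\liminf$.

Conversely, every nonconstant nondecreasing $f$ captures mean-payoff games on the same graph. Choose $t$ with $\inf f\le t<\sup f$, and replace $w$ by $(n+1)w-1$. By (F1), nonpositive mean-payoff values become negative and positive ones stay positive. So $\pI$ wins the resulting $\AvE_f$ game exactly when the original mean-payoff value is at most zero.

\paragraph{Computing the values.}
Let $Q_n$ be the set of fractions with denominator at most $n$. Two distinct elements of $Q_n$ differ by at least $1/n^2$.

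\begin{theorem}\label{thm:values}
Let $f$ be monotone and efficient. The value of a given initial state, and memoryless strategies of both players that are optimal from this state, can be computed in polynomial time. When $f$ is the identity, $O(\log(2nW))$ energy games of the size given in Thm.~\ref{thm:main} suffice to compute the values of all states.
\end{theorem}

\begin{proof}
Assume that $f$ is nondecreasing. The value is $\inf f$ on $S^-$ and $\sup f$ on $S^+$, and on these sets $\sigma^*$ and $\tau^*$ are optimal. Let $\sinit\in S^0$ have value $v$. By Lem.~\ref{lem:mp}, $f(-nW)\le v\le f(nW)$.

For rationals $t<v<t'$, the proof of Thm.~\ref{thm:main} gives a memoryless strategy of $\pII$ winning for $t$, and one of $\pI$ winning for $t'$. The former keeps the energy bounded from below, and the latter keeps it bounded from above. Their common play thus ends by repeating a simple cycle of weight zero. Its payoff is an average of at most $n$ integers and lies in $(t,t']$. Since $t$ and $t'$ can be arbitrarily close to $v$, we get $v\in Q_n$. A binary search with Thm.~\ref{thm:main} therefore finds $v$ in polynomial time.

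There are finitely many memoryless strategies, so one of them wins for $\pI$ for thresholds arbitrarily close to $v$, and hence for $v$. Thm.~\ref{thm:main} with threshold $v$ then returns an optimal strategy of $\pI$. For $\pII$, take the strategy $\tau$ returned for $t=v-1/(2n^2)$, and keep only the $\tau$-edges. In this smaller game $\sinit$ still has mean-payoff value zero, because $\tau$ keeps the energy bounded from below. Its $\AvE_f$ value thus lies in $Q_n\cap[t,v]=\{v\}$, so $\tau$ is optimal.

Finally, let $f$ be the identity, and let $v(s)$ be the value of $s\in S^0$. It is the same in $G$ and in $G^0$, by the proof of Thm.~\ref{thm:main}. Apply Prop.~\ref{prop:zero} once to $G^0$, with weights $n^2w$, identity costs and $B=1$. By linearity, $c\le a(s)$ holds exactly when $c+n^2v(s)\le0$. So $v(s)$ is the only element of $Q_n$ in the interval $\bigl(-(a(s)+1)/n^2,\,-a(s)/n^2\bigr]$.
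\end{proof}

Taking $f(x)=\max(0,-x)$ answers the two questions recalled in the introduction.

\begin{corollary}
In average debit-sum games, both players have memoryless optimal strategies from every given initial state. These strategies and the value can be computed in polynomial time.
\end{corollary}

\section{Average-Energy with Upper-Bounded Energy}

Bouyer et al.~\cite{BMRLL15} combine the average-energy with a lower bound on the energy, and with two bounds. We treat the remaining case. After negating the weights, it describes a controller that must never empty a battery and wants its average charge to be high.

\begin{problem}[$\AvE_U$]
The input is a game $G$, a state $\sinit$, a bound $U\in\N$ in binary and a threshold $t\in\Q$. Does $\pI$ have a strategy from $\sinit$ ensuring both $\AvE(\pi)\le t$ and $\EL(\pi(k))\le U$ for all $k$?
\end{problem}

Both requirements favor low levels, so the bound can serve as the upper end of the search interval.

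\begin{theorem}\label{thm:upper}
The $\AvE_U$ problem is in \PTIME, and in every instance one of the two players has a memoryless winning strategy.
\end{theorem}

\begin{proof}
Once the play is in $S^+$, the strategy $\tau^*$ drives the energy above $U$. The set $S^-\cup S^0$ induces a game that $\pII$ cannot leave and in which no mean-payoff value is positive. We may therefore assume $S^+=\emptyset$.

Write $t=p/q$ with $q\ge1$, and let $g_s(c)=qc-p$. Put $R=U+1$ and $L=R-2^h$, where $h$ is least such that $L+1+nW\le\min(t,U)$. By Cor.~\ref{cor:match} and (F3), we obtain certificates $(a,\sigma)$ and $(b,\tau)$ with $b=a+1$ in polynomial time. By item~1 of Lem.~\ref{lem:active}, all states are active for $(a,\sigma)$.

Suppose $a(\sinit)\ge0$, and consider a play consistent with $\sigma$. By Lem.~\ref{lem:sound}, its levels are at most $R-1=U$. Moreover they tend to $-\infty$ or satisfy $\limsup_k A_k\le0$, and in both cases $\AvE(\pi)\le t$. So $\sigma$ wins.

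Otherwise $b(\sinit)\le0$. By Lem.~\ref{lem:sound}, a play consistent with $\tau$ reaches an inactive state with a level of at least $R>U$, or has levels tending to $+\infty$, or satisfies $\AvE(\pi)>t$. So $\tau$ wins.
\end{proof}

\section{Average-Energy with Non-Monotone Costs}

We finally determine how far each part of Thm.~\ref{thm:main} extends.

\subsection{Memory requirements}

\begin{theorem}\label{thm:memory}
A function $f\colon\Z\to\Z$ is monotone if and only if, for every game, initial state and threshold, one of the two players has a memoryless winning strategy in the $\AvE_f$ game.
\end{theorem}

\begin{proof}
One direction is Thm.~\ref{thm:main}. For the other, let $f$ be non-monotone, and consider the sets $X_t=\{x\mid f(x)\le t\}$ for $t\in\Z$. Suppose that each of them is downward closed or upward closed. They form a chain, and a downward-closed set and an upward-closed set are incomparable unless one of them is $\emptyset$ or $\Z$. So they are all downward closed or all upward closed, and $f$ is monotone, a contradiction.

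Hence some $X_t$ is closed in neither direction. There are then integers $i$ and $j$ with
\[
i\in X_t,\qquad i+1\notin X_t,\qquad j\notin X_t,\qquad j+1\in X_t .
\]
Let $\pII$ choose between two paths, of weights $0$ and $1$, that lead to the same state of $\pI$. There $\pI$ chooses between two edges, of weights $i$ and $j$, each leading to an absorbing state with a self-loop of weight $0$. The payoff is the cost of the final energy level. For the threshold $t$, player $\pI$ wins by answering $0$ with $i$ and $1$ with $j$. Always choosing $i$ loses against $1$, and always choosing $j$ loses against $0$.
\end{proof}

\subsection{Complexity dichotomy}

Call $f$ \emph{eventually monotone} if, for some $N\in\N$, it is monotone on $(-\infty,-N]$ and monotone on $[N,+\infty)$. This includes all piecewise polynomial functions with finitely many pieces. Such a function has limits $f(-\infty)$ and $f(+\infty)$ in $\Z\cup\{\pm\infty\}$. We say that it lies \emph{between its limits} if
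\[
\min\bigl(f(-\infty),f(+\infty)\bigr)\le f(x)\le\max\bigl(f(-\infty),f(+\infty)\bigr)
\qquad\text{for all }x\in\Z .
\]

\paragraph{Polynomial-time algorithm.}
A function that lies between its limits is monotone at a coarser scale. Storing the energy modulo that scale in the states brings us back to Prop.~\ref{prop:zero}.

\begin{lemma}\label{lem:easy}
Let $f$ be eventually monotone and lie between its limits. There is a constant $K$ such that, in every $\AvE_f$ game, one player has a winning strategy that depends only on the current state and on the energy level modulo $K$. If $f$ is efficient, the $\AvE_f$ problem is in \PTIME.
\end{lemma}

\begin{proof}
Negating the weights if necessary, assume $f(-\infty)\le f(+\infty)$. These limits are then $\inf f$ and $\sup f$, so $f$ is nondecreasing on both tails. As $f$ takes integer values, each limit is infinite or eventually attained. Hence there is $N'>N$ such that $f(-N')\le f(x)\le f(N')$ for all $x\in[-N,N]$. It follows that $f(x)\le f(y)$ for all $x\le y$ with $x\le-N'$ or $y\ge N'$. With $K=2N'$, we get
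\begin{equation}\label{eq:coarse}
f(x)\le f(y)\qquad\text{whenever }y-x\ge K .
\end{equation}

Define $g=qf-p$ as in the proof of Thm.~\ref{thm:main}. It also satisfies~\eqref{eq:coarse}. Unless $g\le0$ everywhere or $g\ge1$ everywhere, it is again nonpositive near $-\infty$ and positive near $+\infty$. The problem thus reduces to $G^0$ exactly as in that proof. If $g(nW+K)\le0$, then $g\le0$ on $(-\infty,nW]$ and $\sigma^*$ wins. If $g(-nW-K)>0$, then $g>0$ on $[-nW,+\infty)$ and $\tau^*$ wins. In the remaining case,
\begin{equation}\label{eq:cross}
g(x)\le0\ \text{ for }x\le-nW-2K,\qquad g(x)>0\ \text{ for }x\ge nW+2K .
\end{equation}

Build a game on $S^0\times\{0,\dots,K-1\}$, in which $(s,r)$ belongs to the owner of $s$. For each edge $(s,s')$ of $G^0$ and each $r$, write $r+w(s,s')=Kj+r'$ with $0\le r'<K$, and add an edge of weight $j$ from $(s,r)$ to $(s',r')$. Plays from $(\sinit,0)$ correspond to plays of $G^0$ from $\sinit$, and level $c$ at $(s,r)$ corresponds to energy $Kc+r$. All mean-payoff values of this game are zero, as witnessed by $\sigma^*$ and $\tau^*$.

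The costs $g_{(s,r)}(c)=g(Kc+r)$ are nondecreasing by~\eqref{eq:coarse}. By~\eqref{eq:cross}, they satisfy the hypothesis of Prop.~\ref{prop:zero} with $B=nW+3$. That proposition gives the winner and a memoryless winning strategy in the product. For efficient $f$, this takes polynomial time by (F3).
\end{proof}

\paragraph{Complexity lower bound.}
We reduce from reachability in succinct one-counter games. An instance is a game with binary weights between two players, Eve and Adam, with an initial state and a set of target states owned by Eve. The counter is the energy level, which ranges over $\Z$, and edges have no guards. Eve wins a play if it visits a target state with counter $0$. Hunter proved that deciding whether she has a winning strategy is \EXPSPACE-complete~\cite[Thm.~1 and Sect.~2.1 of the arXiv version]{Hun15}. Our reduction adapts his doubling of the weights and the $\mathsf{stop}$ state of~\cite{BMRLL15}.

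\begin{lemma}\label{lem:hard}
If $f$ is eventually monotone and does not lie between its limits, then the $\AvE_f$ problem is \EXPSPACE-hard, already for one fixed threshold.
\end{lemma}

\begin{proof}
There is an integer $x_0$ such that $f(x_0)$ is strictly below both limits or strictly above both. In the first case, let $t=f(x_0)$ and $X=\{x\mid f(x)\le t\}$, and let Eve be $\pI$. In the second case, let $t=f(x_0)-1$ and $X=\{x\mid f(x)>t\}$, and let Eve be $\pII$. In both cases $X$ is finite and contains $x_0$. Since $f$ and $t$ are integral, Eve wins every play whose energy eventually stays in $X$, and loses every play whose energy eventually stays outside $X$. Fix an integer $D>\max_{x\in X}|x-x_0|$. For $j\in\Z$, we have $x_0+jD\in X$ if and only if $j=0$.

Given a one-counter game, multiply all its weights by $2D$. Add a new initial state, with one edge of weight $x_0+D$ to the old one. From each target state, add an edge of weight $-D$ to a new state $\mathsf{stop}$, which has only a self-loop of weight $0$.

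While the original game is simulated with counter $c$, the energy is $x_0+(2c+1)D$, which is not in $X$. If Eve moves to $\mathsf{stop}$ with counter $c$, the energy stays at $x_0+2cD$ forever, and this is in $X$ exactly when $c=0$. So Eve wins the $\AvE_f$ game if and only if she wins the one-counter game. This concludes the first case. The second follows as well, because reachability games are determined and \EXPSPACE{} is closed under complement.
\end{proof}

Lem.~\ref{lem:easy} and Lem.~\ref{lem:hard} together give the classification. Since $\PTIME\ne\EXPSPACE$, its two cases are separated without any complexity assumption.

\begin{theorem}\label{thm:dichotomy}
Let $f\colon\Z\to\Z$ be efficient and eventually monotone. The $\AvE_f$ problem is in \PTIME{} if $f$ lies between its limits, and is \EXPSPACE-hard otherwise. In particular, for a nonconstant polynomial $f$ with integer coefficients, it is in \PTIME{} if the degree is odd and \EXPSPACE-hard if the degree is even.
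\end{theorem}

\end{document}
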